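# Approximating the whole outcome set of q affine fractional functions with O(ε^{−(q−1)/2}) linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Feng, Jiao and Shang gave an $O(\epsilon^{-q})$ iteration bound for minimizing a sum of $q$ affine fractional functions over a polytope on which no denominator vanishes. Under the same assumptions, we show that for fixed $q\ge2$ one batch of $O(\epsilon^{-(q-1)/2})$ independent linear programs determines, within $\epsilon$, the entire nonconvex set of attainable ratio vectors, together with feasible preimages. The constant depends on the ranges of the ratios and, logarithmically, on the conditioning of the denominators. The sum, and every other 1-Lipschitz function of the ratios, can then be minimized within $\epsilon$ with no further access to the linear constraints. The objective need not be smooth, convex or monotone. For rational data and semialgebraic objectives of bounded degree, the total running time has the same exponent. For fixed $q$, the number of feasible points used to describe the outcome set is optimal up to a constant factor, in both accuracy and conditioning.

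**Keywords:** sum of affine fractional functions; generalized fractional programming; outcome set; kernel; computational complexity

**Mathematics Subject Classification:** 90C26, 90C32

## 1. Introduction

We consider the problem

$$
\text{(SAFFP)}:\quad \min\ F(z)=\sum_{m=1}^q r_m(z),\qquad r_m(z)=\frac{h_m(z)}{g_m(z)},\qquad z\in\Lambda=\{z\in\mathbb R^n\mid Az\le b,\ z\ge0\}.
$$

Here $q\ge2$, the functions $h_m,g_m$ are affine, $\Lambda$ is nonempty and compact, and no $g_m$ vanishes on $\Lambda$. After changing signs we may assume $g_m>0$. The numerators may have any sign. We write $r=(r_1,\dots,r_q)$ and call $r(\Lambda)$ the *outcome set*.

Applications of the SAFFP are surveyed in [2]. The problem is NP-hard already for $q=2$ [3], and its outcome set is in general not convex.

The available methods include image space analysis [4], monotonic optimization [5], branch-and-bound [1, 6, 7], and approximation schemes [8–10]. The main theorem of Li, Feng, Jiao and Shang [1] gives the iteration bound

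$$
2^{\sum_{m=1}^q\lceil\log_2(q\beta(\overline s_m^0-\underline s_m^0)/\epsilon)\rceil}-1,
$$

where $[\underline s_m^0,\overline s_m^0]$ is the range of $1/g_m$ and $\beta$ bounds the numerators. This is of order $\epsilon^{-q}$. Branching in $q-1$ dimensions, as in [7], saves one power. More general functions of the ratios are treated in [5, 9] by searching the outcome space, and approximate Pareto sets are built from grids in [10, 11]. To our knowledge, $q-1$ is the best known exponent for the number of linear programs needed to approximate the outcome set or its Pareto front, or to minimize a general Lipschitz function on it.

Halved exponents are known in two neighbouring settings. Vavasis [12] obtained one for indefinite quadratic programming from second-order error estimates. This suggests the same saving for one prescribed smooth objective such as $F$, but it relies on the curvature of that objective. Dudley [13] and Bronshtein and Ivanov [14] approximate a *convex* body in $\mathbb R^q$ with $O(\epsilon^{-(q-1)/2})$ facets or vertices. Their theorems do not apply to $r(\Lambda)$. They do apply to the convex set of numerator and denominator values, but that set has projective dimension up to $2q-1$, which gives the exponent $q-1$ again.

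In this article we obtain the exponent $(q-1)/2$ for the outcome set itself. Put

$$
\rho_m=\max_\Lambda r_m-\min_\Lambda r_m,\quad \rho=\sum_{m}\rho_m,\quad \kappa=\max_m\frac{\max_\Lambda g_m}{\min_\Lambda g_m},\quad K=\lceil\log_2(2q\kappa^2)\rceil .
$$

Borrowing a term from computational geometry, we call a finite set $Z\subset\Lambda$ an *$\eta$-kernel* if for every $y\in\Lambda$ there is $z\in\operatorname{conv}Z$ with

$$
|r_m(z)-r_m(y)|\le\eta\rho_m,\qquad m=1,\dots,q. \tag{1}
$$

Our main result (Theorems 3 and 4) is that, for $0<\eta\le1$, an $\eta$-kernel with at most

$$
N(\eta)=2q\left(\frac{36\min\{K,1/\eta\}}{\eta}\right)^{(q-1)/2} \tag{2}
$$

points can be computed with at most $4q+N(\eta)$ linear programs. This halves the exponent $q-1$. Moreover, the same linear programs serve for all weighted sums and all nonsmooth objectives with a given Lipschitz constant. They also handle side constraints on the ratios, up to a tolerance (Theorem 5). For fixed $q$, the kernel size (2) is optimal in both $\eta$ and $\kappa$ (Theorem 6).

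Two earlier ideas underlie the construction. Efficient points of affine fractional vector problems satisfy a skew-symmetric variational inequality, as shown by Malivert [15] and by Yen and Phuong [16]. We sample its solutions along a combination of position and multiplier, in the spirit of Minty [17] and of [13, 14]. The new steps are to realize each sample as a linear program, and to prove that interpolation between samples has second-order error even when the denominators vary greatly between them.

Section 2 normalizes the problem and constructs the linear programs. Section 3 presents the algorithm, its convergence and its complexity. Section 4 gives worst-case examples, and Section 5 concludes.

## 2. Equivalent problem and its affine subproblems

The extreme values of all $g_m$ and $r_m$ are found with $4q$ linear programs, using the Charnes–Cooper transformation [18] for the ratios. Let $l_m=\min_\Lambda r_m$ and

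$$
G_m=\frac{g_m}{\min_\Lambda g_m},\qquad H_m=\frac{h_m-l_mg_m}{\rho_m\min_\Lambda g_m},\qquad R_m=\frac{H_m}{G_m},
$$

with $H_m=0$ if $\rho_m=0$. On $\Lambda$ we have

$$
1\le G_m\le\kappa,\qquad 0\le R_m\le1,\qquad r_m=l_m+\rho_mR_m .
$$

Thus (1) is equivalent to $\|R(z)-R(y)\|_\infty\le\eta$.

Fix an integer $k\ge1$ and put $M=Kk$. Let $\varphi:\mathbb R\to\mathbb R$ be the odd function with

$$
\varphi(jk)=2^j-1,\qquad j=0,1,2,\dots,
$$

that is affine between consecutive multiples of $k$. It is an increasing bijection, with slope $2^j/k$ on $[jk,(j+1)k]$. For an integer $c$, define

$$
T(c)=\Big\{\Big(\frac{i-1}M,\ c-i\Big),\ \Big(\frac iM,\ c-i\Big)\ \Big|\ i=1,\dots,M\Big\}.
$$

Every $(t,u)\in T(c)$ satisfies $Mt+u\in\{c-1,c\}$.

For $p\in\mathbb Z^q$, the subproblem $\mathrm{LP}(p)$ asks for $z\in\Lambda$ and weights $\xi_m(t,u)\ge0$, indexed by $(t,u)\in T(p_m)$, such that

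$$
\sum_{t,u}\xi_m(t,u)=G_m(z),\qquad \sum_{t,u}t\,\xi_m(t,u)=H_m(z),\qquad m=1,\dots,q, \tag{3}
$$

and

$$
\Psi(\xi,y):=\sum_{m=1}^q\sum_{t,u}\xi_m(t,u)\,\varphi(u)\,\big(H_m(y)-tG_m(y)\big)\le0\quad\text{for all }y\in\Lambda. \tag{4}
$$

Write $\Psi(\xi,y)=e(\xi)^Ty+e_0(\xi)$, where $e$ and $e_0$ are linear in $\xi$. By linear programming duality, (4) holds if and only if there is a vector $\pi$ with

$$
\pi\ge0,\qquad A^T\pi\ge e(\xi),\qquad b^T\pi+e_0(\xi)\le0 .
$$

Hence $\mathrm{LP}(p)$ is a linear feasibility problem in $(z,\xi,\pi)$.

**Theorem 1.** For every $p\in\mathbb Z^q$, the problem $\mathrm{LP}(p)$ is feasible.

*Proof.* Let $X$ be the set of pairs $(z,\xi)$ with $z\in\Lambda$ and $\xi\ge0$ that satisfy (3). It is compact and convex.

Given $y\in\Lambda$, take $z=y$. For each $m$, choose $i$ with $R_m(y)\in[(i-1)/M,i/M]$. Distribute the mass $G_m(y)$ over the two elements of $T(p_m)$ with $u=p_m-i$, so that the mean of $t$ is $R_m(y)$. Then (3) holds, and the $m$th term of $\Psi(\xi,y)$ equals

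$$
\varphi(p_m-i)\big(G_m(y)H_m(y)-H_m(y)G_m(y)\big)=0 .
$$

Thus $X\neq\emptyset$ and $\min_X\Psi(\cdot,y)\le0$ for every $y$. Since $\Psi$ is affine in each argument, the minimax theorem gives

$$
\min_{(z,\xi)\in X}\max_{y\in\Lambda}\Psi(\xi,y)=\max_{y\in\Lambda}\min_{(z,\xi)\in X}\Psi(\xi,y)\le0 .\qquad\square
$$

**Remark 1.** If each $\xi_m$ uses a single value $u_m$, then (4) reads

$$
\sum_m\varphi(u_m)\big(G_m(z)H_m(y)-H_m(z)G_m(y)\big)\le0 .
$$

This is the variational inequality of [15, 16], with multipliers of either sign. The parameter $p_m$ fixes, within one unit, the combination $MR_m(z)+u_m$.

## 3. Global algorithm, convergence, and complexity

We solve $\mathrm{LP}(p)$ at the integer points on the boundary of a cube and interpolate the solutions.

### 3.1. Interpolation operation

Let $Q=[1-M,\,2M]^q$. For each $p\in\partial Q\cap\mathbb Z^q$, choose any solution $(z(p),\xi(p))$ of $\mathrm{LP}(p)$. Extend each $\xi_m(p)$ by zero outside $T(p_m)$.

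The standard Freudenthal triangulation of the integer grid divides $\partial Q$ into $2q\,(q-1)!\,(3M-1)^{q-1}$ simplices. Each has $q$ vertices and lies in a unit cube. Extend $z(p)$ and $\xi(p)$ affinely over each simplex. The extensions are continuous on $\partial Q$. By convexity, they still satisfy $z(p)\in\Lambda$, $\xi(p)\ge0$, (3) and (4).

By (3), $\xi_m(p)/G_m(z(p))$ is a probability distribution on pairs $(t,u)$. Denote its expectation by $E_m$. Then $E_m[t]=R_m(z(p))$, and

$$
\nu_m(p):=E_m[\varphi(u)]
$$

is continuous on $\partial Q$.

If $p_m=2M$, every vertex with positive barycentric weight also has $m$th coordinate $2M$. Hence $u\ge M$ on the support of $\xi_m(p)$. Likewise $u\le-M$ if $p_m=1-M$. Since $\varphi(M)=2^K-1$, we obtain

$$
\nu_m(p)\ge2^K-1\ \text{ if }p_m=2M,\qquad \nu_m(p)\le-(2^K-1)\ \text{ if }p_m=1-M. \tag{5}
$$

**Theorem 2.** Let $p\in\partial Q$, $y\in\Lambda$ and $w_m=G_m(z(p))G_m(y)$. Then

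$$
\sum_{m=1}^q w_m\nu_m(p)\big(R_m(y)-R_m(z(p))\big)\le\frac1{2kM}\sum_{m=1}^qw_m\big(1+|\nu_m(p)|\big). \tag{6}
$$

*Proof.* Fix $m$ and write $\nu=\nu_m(p)$. The $m$th coordinates of the vertices of a simplex containing $p$ lie in $\{c,c+1\}$ for some integer $c$. Therefore $\zeta:=Mt+u-c$ satisfies $|\zeta|\le1$ on the support of $\xi_m(p)$.

Let $a=\varphi^{-1}(\nu)$. Since $\varphi(u)-\varphi(a)$ has mean zero,

$$
\begin{aligned}
M\big(E_m[t\varphi(u)]-\nu E_m[t]\big)&=E_m\big[(\varphi(u)-\varphi(a))(Mt-c+a)\big]\\
&=E_m\big[(\varphi(u)-\varphi(a))(\zeta-(u-a))\big]\\
&\le E_m\big[\,|\varphi(u)-\varphi(a)|\,(1-|u-a|)\,\big].
\end{aligned}
$$

The inequality uses the monotonicity of $\varphi$. Terms with $|u-a|\ge1$ are nonpositive.

For the remaining terms, choose $j\ge0$ with $jk\le|a|<(j+1)k$. Then $1+|\nu|\ge2^j$ and $[a-1,a+1]\subset[-(j+2)k,(j+2)k]$. So the slope of $\varphi$ on $[a-1,a+1]$ is at most $2^{j+1}/k\le2(1+|\nu|)/k$. As $x(1-x)\le1/4$, each remaining term is at most $(1+|\nu|)/(2k)$. Consequently,

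$$
E_m[t\varphi(u)]\le\nu_m(p)R_m(z(p))+\frac{1+|\nu_m(p)|}{2kM}. \tag{7}
$$

Finally, (4) states that

$$
\sum_mw_m\big(\nu_m(p)R_m(y)-E_m[t\varphi(u)]\big)\le0 .
$$

Substituting (7) gives (6). $\square$

**Remark 2.** The proof does not require neighbouring solutions, or their denominators, to be close. Large deviations enter with the favourable sign. This is why no subdivision of the denominators is needed.

### 3.2. The algorithm

Let $0<\eta\le1$. The algorithm returns a finite set $Z\subset\Lambda$ and a list of *cells*. Each cell is the convex hull of at most $q+1$ points of $Z$. We denote the union of the cells by $\Omega$, so that $\Omega\subset\operatorname{conv}Z\subset\Lambda$.

**Step 0.** Compute $G_m$, $H_m$ and $K$. If $K\eta>1$, go to Step 3.

**Step 1.** Set $k=\lceil(K\eta)^{-1/2}\rceil$ and $M=Kk$. Solve $\mathrm{LP}(p)$ for all $p\in\partial Q\cap\mathbb Z^q$. Let $Z$ consist of the resulting points $z(p)$.

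**Step 2.** Fix $z^0\in Z$. For each simplex of $\partial Q$, with vertices $p^1,\dots,p^q$, output the cell $\operatorname{conv}\{z^0,z(p^1),\dots,z(p^q)\}$. Stop.

**Step 3.** Divide $[0,1]^{q-1}$ into $\lceil1/\eta\rceil^{q-1}$ equal closed boxes. For each box, minimize and maximize $R_q$ over the polytope of points $z\in\Lambda$ with $(R_1(z),\dots,R_{q-1}(z))$ in that box. If the polytope is nonempty, put the two optimizers into $Z$ and output the segment joining them. Stop.

Step 3 is the usual grid method and is used only at low accuracy. After Step 0, all linear programs can be solved in parallel.

### 3.3. Convergence analysis

We use the Poincaré–Miranda theorem [19]. It states that a continuous map $\Theta$ from a $q$-dimensional box to $\mathbb R^q$ has a zero if, for each $m$, $\Theta_m\ge0$ on the upper $m$th facet and $\Theta_m\le0$ on the lower one.

**Theorem 3.** For every $y\in\Lambda$ there is $z\in\Omega$ satisfying (1). In particular, $Z$ is an $\eta$-kernel.

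*Proof.* Put $s=R(y)$. If Step 3 was used, take a box containing $(s_1,\dots,s_{q-1})$. Along the corresponding segment the first $q-1$ ratios stay in that box, and $R_q$ takes the value $s_q$ by continuity. This proves (1).

Suppose now that Steps 1 and 2 were used. For $p\in\partial Q$, let

$$
\sigma_m(p)=\max\{-1,\min\{1,\nu_m(p)\}\}.
$$

By (5), $\sigma_m=1$ on the upper $m$th facet and $\sigma_m=-1$ on the lower one. In particular, $\|\sigma(p)\|_\infty=1$.

Let $o$ be the centre of $Q$. Write each $x\in Q$ as $o+\lambda(p-o)$, with $p\in\partial Q$ and $\lambda\in[0,1]$, and set

$$
\hat z(x)=(1-\lambda)z^0+\lambda z(p),\qquad\hat\sigma(x)=\lambda\sigma(p).
$$

Both maps are well defined and continuous on $Q$, and $\hat z(x)\in\Omega$. If $R(\hat z(x))=s$ for some $x$, we are done. Otherwise

$$
\Theta(x)=\hat\sigma(x)-\frac{s-R(\hat z(x))}{\|s-R(\hat z(x))\|_\infty}
$$

is continuous and has the required signs on the facets, so it has a zero. Comparing norms at that zero gives $\lambda=1$. Hence there is $p\in\partial Q$ with

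$$
s-R(z(p))=d\,\sigma(p),\qquad d=\|s-R(z(p))\|_\infty. \tag{8}
$$

With the weights of Theorem 2, let

$$
B=\frac{\sum_mw_m|\nu_m(p)|}{\sum_mw_m}.
$$

We have $1\le w_m\le\kappa^2$, and some $|\nu_m(p)|$ is at least $2^K-1$ by (5). Thus

$$
B\ge\frac{2^K-1}{q\kappa^2}\ge2-\frac1{q\kappa^2}\ge\frac32 .
$$

Also $\nu_m\sigma_m\ge|\nu_m|-1/4$, because the left side equals $|\nu_m|$ if $|\nu_m|\ge1$ and $\nu_m^2$ otherwise. Inserting (8) into (6) therefore gives

$$
d\Big(B-\frac14\Big)\le\frac{1+B}{2kM}.
$$

For $B\ge3/2$ we have $1+B\le2(B-1/4)$. It follows that

$$
d\le\frac1{kM}=\frac1{Kk^2}\le\eta .\qquad\square
$$

### 3.4. Complexity results

**Theorem 4.** The algorithm solves at most $4q+N(\eta)$ linear programs, where $N(\eta)$ is given by (2). It returns at most $N(\eta)$ points and at most $(q-1)!\,N(\eta)$ cells. For rational data and $\eta$, each point of $Z$ is computed in time polynomial in their binary encoding length.

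*Proof.* If $K\eta>1$, Step 3 uses at most $2\lceil1/\eta\rceil^{q-1}\le2(4/\eta^2)^{(q-1)/2}\le N(\eta)$ linear programs.

If $K\eta\le1$, then $M\le2\sqrt{K/\eta}$. The number of integer points of $\partial Q$ is at most

$$
2q(3M)^{q-1}\le2q(36K/\eta)^{(q-1)/2}=N(\eta).
$$

The count of cells follows from Section 3.1.

The time bound needs an argument only for $\mathrm{LP}(p)$, which has $2qM$ variables $\xi$. These enter only through the vectors

$$
\sum_{t,u}\xi_m(t,u)\,\big(1,\ t,\ \varphi(u),\ t\varphi(u)\big)\in\mathbb R^4 .
$$

Use these $4q$ coordinates as variables instead. The $m$th vector must lie in the cone over the polytope

$$
P_m=\operatorname{conv}\{(t,\varphi(u),t\varphi(u))\mid(t,u)\in T(p_m)\}.
$$

Since $\kappa$ is a quotient of optimal values of linear programs, $K$ is polynomially bounded. We have $|u|\le2M$, so the vertices of $P_m$ have polynomial encoding length and involve at most $4K$ affine pieces of $\varphi$. On each piece, and for each of the two choices of $t$, a linear objective over these vertices is a quadratic function of the integer $i$. It can therefore be optimized in polynomial time.

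For rational polyhedra with a known bound on vertex or facet encoding length, optimization and separation are polynomial-time equivalent [20, Theorem 6.4.9]. So we can separate over each $P_m$, hence over the reformulated feasible set. The same theorem then yields a feasible point in polynomial time. $\square$

We now apply the kernel to the generalized problem

$$
\text{(GP)}:\quad v=\min\{\Phi_0(r(z))\mid z\in\Lambda,\ \Phi_i(r(z))\le0,\ i=1,\dots,I\}.
$$

We assume that (GP) is feasible and that each $\Phi_i$ is 1-Lipschitz for the $\ell_1$ norm on $\prod_m[l_m,l_m+\rho_m]$. Other Lipschitz constants are handled by scaling. An *$\epsilon$-solution* is a point $z\in\Lambda$ with $\Phi_0(r(z))\le v+\epsilon$ and $\Phi_i(r(z))\le\epsilon$ for $i\ge1$. The SAFFP is the case $I=0$, $\Phi_0(x)=\sum_mx_m$.

**Theorem 5.** Let $0<\epsilon\le\rho$, and run the algorithm once with $\eta=\epsilon/(3\rho)$. It solves at most

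$$
4q+2q\left(\frac{108K\rho}{\epsilon}\right)^{(q-1)/2} \tag{9}
$$

linear programs, and the following hold.

**(i)** An $\epsilon$-solution of every problem (GP) can be obtained from the output and evaluations of the $\Phi_i$, with no further access to $A$ and $b$.

**(ii)** Let $q$ be fixed and the data rational. Suppose the epigraphs of the $\Phi_i$ are given by Boolean formulas in rational polynomial inequalities of bounded degree. Then a rational $\epsilon$-solution is found in total bit time $(\rho/\epsilon)^{(q-1)/2}L^{O(1)}$, where $L$ is the binary length of the input, including $\epsilon$.

*Proof.* The bound (9) follows from Theorem 4. Let $z^*$ solve (GP). By Theorem 3 there is $z'\in\Omega$ with $\|R(z')-R(z^*)\|_\infty\le\eta$. A change of at most $\eta$ in each $R_m$ changes each $\Phi_i$ by at most $\eta\rho=\epsilon/3$.

(i) Divide $[0,1]^q$ into $\lceil1/\eta\rceil^q$ equal closed boxes. For every box that meets $R(\Omega)$, select a point of $\Omega$ mapped into it. On each cell this is a linear system in at most $q+1$ barycentric coordinates, whose coefficients depend only on the box and on the values of $G$ and $H$ at the vertices.

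One selected point has its image within $2\eta$ of $R(z^*)$ and is therefore an $\epsilon$-solution. Among the selected points with $\Phi_i\le\epsilon$ for all $i\ge1$, return one with the least $\Phi_0$.

(ii) The existential theory of the reals, with a fixed number of variables and bounded degree, is decidable in polynomial bit time [21]. For a cell and a rational $\gamma$, consider the statement that the cell contains a point with

$$
\Phi_0\le\gamma,\qquad\Phi_i\le\epsilon/3\quad(i\ge1).
$$

It involves at most $2q+1$ variables: the barycentric coordinates $\alpha$ and the ratio values. It holds for the cell containing $z'$ whenever $\gamma\ge v+\epsilon/3$.

The value $\Phi_0(l_1,\dots,l_q)$ is a root of a nonzero univariate polynomial obtained from the input by substitution. Together with the Lipschitz condition, this gives $|\Phi_0|\le2^{L^{O(1)}}$ on $r(\Lambda)$. Bisection on $\gamma$, with $L^{O(1)}$ decisions per cell, thus finds a cell and a number $\gamma\le v+2\epsilon/3$ for which the statement holds.

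Next bisect the coordinates of $\alpha$ until a witness lies in a box of side at most $\eta/((q+1)\kappa)$. Choose a rational probability vector $\alpha'$ in that box. Let $z^j$ be the vertices of the cell, and regard $G_m,R_m$ as functions of the barycentric coordinates. Then

$$
|R_m(\alpha')-R_m(\alpha)|=\frac{\big|\sum_j(\alpha'_j-\alpha_j)\,G_m(z^j)\,(R_m(z^j)-R_m(\alpha))\big|}{G_m(\alpha')}\le\kappa\|\alpha'-\alpha\|_1\le\eta .
$$

So $\sum_j\alpha'_jz^j$ is an $\epsilon$-solution. The time bound follows from Theorem 4 and $K\le L^{O(1)}$. $\square$

**Remark 3.** In the notation of [1], $\rho\le2\beta\sum_m\overline s_m^0$ and $\kappa=\max_m\overline s_m^0/\underline s_m^0$. For a fixed instance, (9) replaces the order $\epsilon^{-q}$ by $\epsilon^{-(q-1)/2}$. The constants differ, and the bound of [1] can be smaller at low accuracy when the denominators are almost constant.

**Remark 4.** Part (i) saves linear programs over $\Lambda$. It still uses order $\eta^{-q}$ evaluations of a black-box objective. Part (ii) bounds the whole computation, and it includes the SAFFP.

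## 4. Worst-case examples

We report no numerical experiments. Instead we give instances on which the kernel size (2) is attained up to a factor depending only on $q$.

**Theorem 6.** Let $q\ge2$, $\kappa_0\ge2$ and $0<\eta\le1$, and put $c=\min\{\ln\kappa_0,1/\eta\}$. There is an instance with $\kappa\le\kappa_0$ in which every $\eta$-kernel has at least

$$
\frac1{(q-1)!}\left(\frac{c}{81q^2\eta}\right)^{(q-1)/2} \tag{10}
$$

points.

*Proof.* Let $J=\lfloor\sqrt{c/\eta}/(9q)\rfloor$. If $J=0$, then (10) is less than one and there is nothing to prove. Otherwise put $\delta=1/J$ and

$$
D=\Big\{t\in\delta\mathbb Z^q\ \Big|\ t\ge0,\ \sum_mt_m=1\Big\}.
$$

Then $|D|=\binom{J+q-1}{q-1}\ge(J+1)^{q-1}/(q-1)!$, which is at least (10). Define

$$
\Lambda=\Big\{z\in\mathbb R^D\ \Big|\ z\ge0,\ \sum_tz_t=1\Big\},\qquad g_m(z)=\sum_tz_te^{ct_m},\qquad h_m(z)=\sum_tz_t\,t_me^{ct_m}.
$$

Here $\kappa=e^c\le\kappa_0$ and $\rho_m=1$. The vertex indexed by $t$ has outcome $t$.

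Fix $t^0\in D$ and $z\in\Lambda$, and put $x=r(z)$. We claim that

$$
\|x-t^0\|_\infty\le\eta\quad\Longrightarrow\quad z_{t^0}>\tfrac12. \tag{11}
$$

Let $\psi(u)=u(e^{cu}-1)$. For all real $u$,

$$
\psi(u)\ge|u|\big(1-e^{-c|u|}\big)\ge\tfrac12\min\{|u|,cu^2\}\ge0 .
$$

The equation $h_m(z)=x_mg_m(z)$ gives $\sum_tz_t(t_m-x_m)e^{c(t_m-x_m)}=0$. Summing over $m$ and using the hypothesis of (11), we obtain

$$
\sum_tz_t\sum_m\psi(t_m-x_m)=\sum_mx_m-1\le q\eta. \tag{12}
$$

Since $c\le1/\eta$, we have $\delta\ge9q\sqrt{\eta/c}\ge9q\eta$. Every $t\ne t^0$ thus has a coordinate with $|t_m-x_m|\ge\delta-\eta\ge\delta/2$. For such $t$,

$$
\sum_m\psi(t_m-x_m)\ge\min\Big\{\frac\delta4,\frac{c\delta^2}8\Big\}>2q\eta .
$$

By (12), the total weight of these $t$ is less than $1/2$. This proves (11).

Now let $Z$ be an $\eta$-kernel. By (11), for each $t^0\in D$ some point of $\operatorname{conv}Z$, and hence some point of $Z$, has its $t^0$ coordinate greater than $1/2$. A point of $\Lambda$ has at most one such coordinate. Therefore $|Z|\ge|D|$. $\square$

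**Remark 5.** The obstruction is not specific to kernels. By (11), the outcome sets of the $2^{|D|}-1$ nonempty faces of $\Lambda$ are at pairwise $\ell_\infty$ Hausdorff distance greater than $\eta$. Any encoding of outcome sets to absolute accuracy $\eta/2$ therefore needs at least $|D|-1$ bits for one of them.

## 5. Conclusions

For fixed $q\ge2$ and denominator condition number at most $\kappa_0$, where $\kappa_0\ge2$, the worst-case size of a smallest $\eta$-kernel for $q$ affine fractional functions is

$$
\Theta\!\left(\min\Big\{\frac{\log\kappa_0}{\eta},\ \frac1{\eta^2}\Big\}^{(q-1)/2}\right),
$$

and a kernel of this order is computed with the same order of independent linear programs. At bounded conditioning, these nonconvex outcome sets thus have the same approximation exponent as convex bodies. The $O(\epsilon^{-q})$ bound of [1] for one sum becomes an $O(\epsilon^{-(q-1)/2})$ bound on the number of linear programs for all 1-Lipschitz functions of the ratios at once. Our lower bound concerns descriptions of the outcome set. It is not a lower bound on the time needed to minimize one given objective.
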